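\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Robust $\Lambda$-quantiles beyond monotone densities:\\ no finite formula and PSPACE-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case $\Lambda$-quantile of a sum of risks with known marginal distributions and unknown dependence. Sharp formulas are available when the marginal densities are monotone in the same direction. We prove that they have no counterpart in three neighboring models: identically distributed risks with a decreasing density and a concave increasing $\Lambda$; three risks with concave densities; and any fixed number $n\ge3$ of identically distributed risks with a log-concave density. In the last two models $\Lambda$ is constant, so the risk measure is an ordinary quantile. In each model, no finite formula in the marginals gives the worst-case value, even if finite-dimensional optimization is allowed, and comparing this value with a given number is PSPACE-hard. In particular, complete mixability of log-concave densities, and hence of unimodal densities, admits no finite criterion.

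\medskip\noindent
\textbf{Key-words}: $\Lambda$-quantiles; Value-at-Risk; Risk aggregation; Dependence uncertainty; Joint mixability; Log-concave densities; Computational complexity.
\end{abstract}

\section{Introduction}\label{sec:1}

In distributionally robust risk management, a risk measure is maximized over all distributions that agree with the available information. One of the oldest problems of this kind is risk aggregation under marginal constraints: the distributions of $n$ losses are known, their dependence is not, and one asks for the largest possible quantile of the sum. The case $n=2$ was solved by \citet{M81} and \citet{R82}. For $n\ge3$ the main tools are the dual bound of \citet{EP06} and the convolution bound of \citet{BLLW20}. Both are finite-dimensional optimization problems. They are sharp if the marginal densities are all decreasing, or all increasing, in the relevant tails; see also \citet{WW11,WW16} and \citet{JHW16}.

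The $\Lambda$-quantiles of \citet{FMP14} and \citet{BP22} let the probability level depend on the size of the loss. \citet{HL24} showed that their worst-case values can often be read off the extremal distribution of the uncertainty set, and obtained formulas for risk aggregation in their Theorem~4. Two restrictions remain there. The marginal densities must be monotone in the tails, and two of the four $\Lambda$-quantiles are covered only for decreasing $\Lambda$. No formula is expected for arbitrary marginals. The question is whether one exists for well-behaved marginals and a well-behaved increasing $\Lambda$.

The first restriction also limits the theory of joint mixability, which asks when the sum can be constant. Symmetric unimodal densities \citep{RU02} and concave densities \citep{PWW12} are completely mixable for all $n\ge3$, and monotone densities obey a simple criterion \citep{WW11}. Section~2.8 of \citet{W15} asks for criteria for further classes and singles out the unimodal densities. Log-concavity is a natural intermediate hypothesis.

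In this paper, we answer these questions in the negative. For every fixed $n\ge3$, the worst-case quantile of $n$ identically distributed log-concave risks is not given by any finite formula, and comparing it with a given number is PSPACE-hard. The same holds for three risks with concave densities. It also holds for two identically distributed risks with a decreasing density, once $\Lambda$ is increasing and concave. The nonexistence of a formula does not depend on any conjecture in complexity theory.

The negative results known to us are of a different kind. \citet{CY84} and \citet{H15} proved NP-hardness for rearranging the columns of a matrix. There the coupling must consist of permutations; without that requirement, a fixed number of finitely supported marginals leads to a linear program of polynomial size. The hardness results of \citet{AB21} let the number of marginals grow. Closest to our work, Theorem~3.4 of \citet{MWW19} shows that a two-point law with mean one is the law of a sum of two standard uniform variables if and only if the reciprocal of its spacing is an integer. \citet{CK26} describe all laws of such sums by joint tail bounds, and show that the number of thresholds needed is unbounded. These examples rely on atoms. We show that the same arithmetic effects persist under strong shape constraints on all the distributions involved.

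In Section~\ref{sec:2}, we fix notation, define finite formulas, and note that a convex $\Lambda$ does admit an explicit solution. In Section~\ref{sec:3}, we state the main theorem and reduce it to an embedding result. In Section~\ref{sec:4}, we construct the embedding for each model. The method is to build a coupling that has marginals of the required shape and makes a large family of dual inequalities tight, or nearly so. A tiny multiple of another transport problem can then be added without changing the shape, and that problem decides feasibility. The split into a central joint mix and tails with one large coordinate follows \citet{WW11} and \citet{BLLW20}. The use of subadditive functions as dual solutions goes back to \citet{GJ72}. Section~\ref{sec:5} concludes.

\section{Notation and preliminaries}\label{sec:2}

We identify distributions with their cdfs, and monotonicity is meant in the weak sense. For $\bF=(F_1,\dots,F_n)$, let $\D_n(\bF)$ be the set of laws of $X_1+\dots+X_n$ with $X_i\sim F_i$. This set is weakly compact. The tuple $\bF$ is \emph{jointly mixable} if $\D_n(\bF)$ contains a point mass, and $F$ is \emph{$n$-completely mixable} if $(F,\dots,F)$ is jointly mixable. For $\Lambda:\R\to[0,1]$, put
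$$
q_\Lambda^-(H)=\inf\{y:H(y)\ge\Lambda(y)\},\qquad q_\Lambda^+(H)=\inf\{y:H(y)>\Lambda(y)\},\qquad
\overline q_\Lambda^\pm(\bF)=\sup_{H\in\D_n(\bF)}q_\Lambda^\pm(H).
$$
A constant $\Lambda=\alpha$ gives the left and right quantiles, and $q_0^+$ is the essential infimum. The generalized inverse of an increasing function $G$ is $G^{-1}(u)=\inf\{y:G(y)\ge u\}$. For $\alpha\in[0,1)$, the \emph{$\alpha$-tail} of $F$ is $F^\alpha=(F-\alpha)_+/(1-\alpha)$, and $\bF^\alpha=(F_1^\alpha,\dots,F_n^\alpha)$. Shape properties of a density always refer to its support, which is an interval.

Part (ii) of the next lemma is the standard reduction to tails; compare \citet{LW21}.

\begin{lemma}\label{lem:basic}
Let $\Lambda$ be increasing and right-continuous.
\begin{enumerate}[(i)]
\item $\overline q^+_\Lambda(\bF)\ge x$ if and only if some $H\in\D_n(\bF)$ satisfies $H\le\Lambda$ on $(-\infty,x)$.
\item $\overline q^+_{\alpha+(1-\alpha)\Lambda}(\bF)=\overline q^+_\Lambda(\bF^\alpha)$ for $\alpha\in[0,1)$. If $\Lambda>0$, the same holds for $\overline q^-$.
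\end{enumerate}
\end{lemma}

\begin{proof}
(i) By definition, $q_\Lambda^+(H)\ge x$ means that $H\le\Lambda$ on $(-\infty,x)$. If $\overline q_\Lambda^+(\bF)\ge x$, take $H_j\in\D_n(\bF)$ with $q^+_\Lambda(H_j)\ge x-1/j$ and a weak limit point $H$. Then $H\le\Lambda$ at the continuity points of $H$ below $x$, and hence on $(-\infty,x)$ by right-continuity.

(ii) In both cases $q^\pm_{\alpha+(1-\alpha)\Lambda}(H)=q^\pm_\Lambda(H^\alpha)$. Let $X_1+\dots+X_n\sim H$, and condition on an event of probability $1-\alpha$ on which the sum is largest. The sum then has law $H^\alpha$, and each $X_i$ is stochastically dominated by $F_i^\alpha$. So $H^\alpha$ is dominated by a member of $\D_n(\bF^\alpha)$. Conversely, a coupling of the tails whose sum has law $G$ extends to a coupling of $\bF$ for which $H^\alpha$ dominates $G$. The claim follows from the monotonicity of $q^\pm_\Lambda$.
\end{proof}

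In particular, if the means of the $F_i$ add up to $x$, then $\overline q_0^+(\bF)\ge x$ if and only if $\bF$ is jointly mixable. Lemma~\ref{lem:basic} also shows that an increasing $\Lambda$ acts as one more marginal. If $\Lambda$ is convex, this marginal has the shape required by the known theory.

\begin{proposition}\label{prop:convex}
Let $\Lambda$ be increasing, right-continuous and convex on $(-\infty,x)$, with $\inf\Lambda=\alpha<1$. Suppose that each $F_i^\alpha$ has a decreasing density. Then $\overline q_\Lambda^+(\bF)\ge x$ if and only if
$$
\int_{1-\beta-\beta_0}^{1-\beta}\big(\Lambda^{-1}(u)\wedge x\big)\dd u\le\sum_{i=1}^n\int_{1-\beta_i-\beta_0}^{1-\beta_i}F_i^{-1}(u)\dd u
$$
for all $\beta_0>0$ and $\beta_1,\dots,\beta_n\ge0$ with $\beta:=\beta_1+\dots+\beta_n\le1-\alpha-\beta_0$.
\end{proposition}

\begin{proof}
Theorem~2(ii) of \citet{BLLW20} states that, for laws $G_1,\dots,G_{n+1}$ with decreasing densities,
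$$
\overline q_0^+(G_1,\dots,G_{n+1})=\inf\sum_{i=1}^{n+1}\frac1{\beta_0}\int_{1-\beta_i-\beta_0}^{1-\beta_i}G_i^{-1}(u)\dd u,
$$
where $\beta_0>0$, $\beta_i\ge0$ and $\beta_0+\dots+\beta_{n+1}=1$. Adding $\varepsilon u$ to $G_{n+1}^{-1}(u)$ changes each side by at most $\varepsilon$, so for the last marginal it suffices that $G_{n+1}^{-1}$ is convex. Take $G_i=F_i^\alpha$ for $i\le n$, and let $G_{n+1}$ be the law of $-(\Lambda^{-1}(U)\wedge x)$ with $U$ uniform on $(\alpha,1)$. Its quantile function is convex. By Lemma~\ref{lem:basic}, $\overline q_\Lambda^+(\bF)\ge x$ if and only if $\overline q_0^+(G_1,\dots,G_{n+1})\ge0$. Rescaling the $\beta_i$ by $1-\alpha$ gives the claim.
\end{proof}

We now specify what is meant by a formula.

\begin{definition}\label{def:formula}
A \emph{finite formula} in $(\bF,\Lambda)$ is an expression obtained from real constants and real variables by finitely many of the following operations:
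\begin{enumerate}[(a)]
\item arithmetic, and case distinctions based on comparing two expressions;
\item evaluating the marginal densities or the functions $F_i,F_i^{-1},\Lambda,\Lambda^{-1}$;
\item integrating one of these functions between two limits;
\item taking an infimum or supremum over a real variable, possibly subject to comparisons.
\end{enumerate}
\end{definition}

The solution for $n=2$, the dual bound and the convolution bound are finite formulas, and the condition in Proposition~\ref{prop:convex} can be expressed by one.

\section{Nonexistence of formulas and hardness}\label{sec:3}

Fix $n$ and a rational level $\alpha\in[0,1)$. We consider three models, and call a pair $(\bF,\Lambda)$ \emph{admissible} if it belongs to the model at hand.
\begin{enumerate}[(A)]
\item $n\ge2$, all marginals equal $F$, and $F^\alpha$ has a decreasing density whose support starts at $0$. The function $\Lambda:\R\to(\alpha,1)$ is continuous, increasing, and concave on $[0,\infty)$.
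\item $n=3$, each $F_i^\alpha$ has a concave density, and $\Lambda=\alpha$.
\item $n\ge3$, all marginals equal $F$, the tail $F^\alpha$ has a log-concave density, and $\Lambda=\alpha$.
\end{enumerate}
In complexity statements, a piecewise polynomial function is given by listing all its breakpoints and coefficients, which are rational numbers in binary.

\begin{theorem}\label{th:main}
In each of the models {\rm(A)}, {\rm(B)} and {\rm(C)}, the following statements hold.
\begin{enumerate}[(i)]
\item No finite formula equals $\overline q_\Lambda^+(\bF)$ for all admissible $(\bF,\Lambda)$. In {\rm(A)} and {\rm(B)}, this remains true if the formula may also apply functions definable in an o-minimal expansion of the real field.
\item Given a rational $x$ and an admissible $(\bF,\Lambda)$ with piecewise polynomial densities and $\Lambda$, it is PSPACE-hard to decide whether $\overline q^+_\Lambda(\bF)\ge x$.
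\end{enumerate}
The same holds for $\overline q_\Lambda^-$ in {\rm(A)}, and in {\rm(B)} and {\rm(C)} if $\alpha>0$.
\end{theorem}

A structure is o-minimal if each of its definable subsets of $\R$ has finitely many connected components. By \citet{S99}, the second sentence of (i) covers formulas that use $\exp$, $\log$ and the normal cdf.

The proof embeds the following transport problems into each model.

\begin{definition}\label{def:test}
A \emph{test triple of resolution $\delta\in(0,1/2]$} consists of laws $\mu_1,\mu_2,\mu_3$ on $[0,1]$ such that $\mu_2$ and $\mu_3$ have step densities, the support $A$ of $\mu_1$ lies in $\tau\Z$ for some $\tau\ge\delta$, and the mean of $\mu_3$ is the sum of the other two means. It is \emph{feasible} if $\mu_3\in\D_2(\mu_1,\mu_2)$. It is \emph{blocked} if some compact set $E\subset[0,1]$ satisfies
$$
\mu_2(E)\ge\mu_3\big(\{y:\dist(y,E+A)<\delta\}\big)+\delta .
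$$
\end{definition}

Thus a blocked triple violates Hall's condition with a margin. Our first family of test triples is a quantitative case of Theorem~3.4 of \citet{MWW19}.

\begin{example}\label{ex:parity}
For $t\in[\delta,1]$, let $\mu_1,\mu_2,\mu_3$ be uniform on $\{0,t\}$, $[0,1/2]$ and $[t/2,(1+t)/2]$, respectively. Let $t=1/j$ for an integer $j$, and call $[it/2,(i+1)t/2]$ cell $i$. Then $\mu_2$ lives on cells $0,\dots,j-1$ and $\mu_3$ on cells $1,\dots,j$.

If $j$ is even, moving the even cells by $t$ shows that the triple is feasible. If $j$ is odd, let $E$ be the union of the even cells in $[0,1/2]$. Then $\mu_2(E)=\mu_3(E+A)+t$, and passing to the $\delta$-neighborhood of $E+A$ adds $\mu_3$-mass at most $4\delta/t$. Hence the triple is blocked if $\delta\le t^2/5$.
\end{example}

The second family comes from \emph{bounded one-counter reachability}. We are given an integer $B\ge1$ and a directed graph on $\{1,\dots,V\}$ whose edges carry integer labels in $[-B,B]$, all in binary. A configuration is a pair $(i,y)$ with $y\in\{0,\dots,B\}$. An edge from $i$ to $j$ with label $b$ leads from $(i,y)$ to $(j,y+b)$, provided that this is a configuration. Deciding whether one given configuration is reachable from another is PSPACE-complete \citep{FJ15}. Interval tests on the counter, and loops, can be removed by inserting vertices, so we assume that there are none.

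\begin{lemma}\label{lem:counter}
From an instance of bounded one-counter reachability, one can compute in polynomial time a rational test triple and its resolution, such that the triple is feasible if the target is reachable and blocked otherwise.
\end{lemma}

\begin{proof}
Code $(i,y)$ by the integer $(2B+1)2^i+y$. Let $P$ be the set of codes, and let $s$ and $s'$ code the source and the target. To an edge from $i$ to $j$ with label $b$, assign the step $d=(2B+1)(2^j-2^i)+b$. Suppose that $d$ carries the code of $(i',y)$ to that of $(j',y')$. Since $|y'-y-b|\le2B$, we get $2^{i'}+2^j=2^i+2^{j'}$. As $i\ne j$, this forces $i'=i$, $j'=j$ and $y'=y+b$. So steps between codes are exactly the legal moves.

Let $D$ be the set of steps, which we may assume nonempty, and put
$$
d^*=\max_{d\in D}|d|,\quad T=|P||D|,\quad R=Td^*+|s'-s|,\quad z=\max P+d^*+R+1,\quad z'=z+|P|\sum_{d\in D}d-(s'-s).
$$
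Let $P'=\{z-R,\dots,z+R\}$, which contains $z'$. Let $\nu_2$ give mass $T$ to each point of $P\cup P'$, and one more unit to each of $s$ and $z$. Define $\nu_3$ in the same way with $s'$ and $z'$. Both have total mass $Z=2+T|P\cup P'|$. Let $\nu_1$ give mass $|P|$ to each $d\in D$ and mass $Z-T$ to $0$. The first moments of $\nu_1$ and $\nu_2$ add up to that of $\nu_3$.

Suppose that $s'$ is reachable. A shortest path uses each step fewer than $|P|$ times. The rest of the $T$ nonzero steps of $\nu_1$, taken in any order, form a walk from $z$ to $z'$ within $P'$. Remove the departure points of both walks from $\nu_2$ and their arrival points from $\nu_3$. The two remainders are equal and nonnegative, and zero steps match them. Thus $\nu_3/Z\in\D_2(\nu_1/Z,\nu_2/Z)$.

Suppose that $s'$ is not reachable, and let $E_0$ be the set of reachable codes. The set $E_0+(D\cup\{0\})$ meets $P\cup P'$ exactly in $E_0$, so its $\nu_3$-mass is $\nu_2(E_0)-1$.

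Now spread each atom $y$ of $\nu_2$ and $\nu_3$ uniformly over $[y,y+1]$. This gives step densities with $O(V)$ pieces and preserves feasibility. In the unreachable case take $E=E_0+[0,1]$. Enlarging $E+(D\cup\{0\})$ by $1/(4Z)$ adds $\nu_3$-mass at most $1/2$. Finally, shift $\nu_1$ and $\nu_3$ by $d^*$, divide all positions by $Q=z+R+1+2d^*$ and all masses by $Z$, and take $\delta=1/(4ZQ)$.
\end{proof}

The next proposition is the core of the paper. It is proved in Section~\ref{sec:4}.

\begin{proposition}\label{prop:embed}
Let $\alpha=0$. Put $x=1$ in models {\rm(A)} and {\rm(B)}, and $x=0$ in model {\rm(C)}. To every test triple of resolution $\delta$ one can assign an admissible pair $(\bF,\Lambda)$, with piecewise polynomial densities and $\Lambda$, such that the following statements hold.
\begin{enumerate}[(i)]
\item $\overline q_\Lambda^+(\bF)\ge x$ if the triple is feasible, and $\overline q_\Lambda^+(\bF)<x$ if it is blocked. In {\rm(A)} the same is true of $\overline q_\Lambda^-$.
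\item For rational data, $(\bF,\Lambda)$ is computable in polynomial time.
\item For the triples of Example~\ref{ex:parity} with $\delta$ fixed, the densities and $\Lambda$ are sums of a bounded number of polynomials restricted to intervals. The endpoints are affine in $t$, the coefficients are rational functions of $t$, and all degrees are $O(\log(1/\delta))$. In {\rm(A)} and {\rm(B)}, these functions are also semialgebraic jointly in their argument, $t$ and $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
To pass to a level $\alpha>0$, mix each marginal, with weight $\alpha$, with the uniform law on the unit interval just left of its support. Replace $\Lambda$ by $\alpha+(1-\alpha)\Lambda$. By Lemma~\ref{lem:basic}(ii), all of Proposition~\ref{prop:embed} remains valid. The marginals have continuous quantile functions, so $\overline q_\alpha^-=\overline q^+_\alpha$ for them by Lemma~4.5 of \citet{BJW14}. The arguments below therefore apply to $\overline q^-_\Lambda$ in the stated cases.

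Statement (ii) follows from Lemma~\ref{lem:counter} and Proposition~\ref{prop:embed}(i)--(ii).

For (i), suppose that a finite formula exists, and apply it to the pairs assigned to Example~\ref{ex:parity}. Let $\mathcal T_\delta$ be the set of $t\in[\delta,1]$ for which its value is at least $x$. By Proposition~\ref{prop:embed}(iii), each operation in Definition~\ref{def:formula} is described by a first-order formula over the reals, of bounded length, in polynomials of degree $O(\log(1/\delta))$. For integrals of inverse functions, use that $uG^{-1}(u)-\int_0^{G^{-1}(u)}G$ is an antiderivative of $G^{-1}$. Hence $\mathcal T_\delta$ has such a description too.

With a bounded number of variables and polynomials, of degree at most $d$, quantifier elimination produces $d^{O(1)}$ polynomials of degree $d^{O(1)}$ \citep[Chapter~14]{BPR06}. So $\mathcal T_\delta$ has $(\log(1/\delta))^{O(1)}$ connected components as $\delta\downarrow0$. On the other hand, by Example~\ref{ex:parity}, a positive integer $j\le(5\delta)^{-1/2}$ satisfies $1/j\in\mathcal T_\delta$ if and only if it is even. This is a contradiction for small $\delta$.

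In (A) and (B), take $\delta=t^2/5$. An o-minimal formula would define a set of $t$ that contains $1/j$ for all even $j$ and for no odd $j$, which is impossible.
\end{proof}

\begin{corollary}\label{cor:mix}
Each of the following properties is PSPACE-hard to decide for piecewise polynomial densities, and none is equivalent to the nonnegativity of a finite formula:
\begin{enumerate}[(i)]
\item $n$-complete mixability of a log-concave density, for any fixed $n\ge3$;
\item joint mixability of three concave densities;
\item joint mixability of two decreasing densities and one increasing density.
\end{enumerate}
\end{corollary}

\begin{proof}
In Sections~\ref{sec:B} and~\ref{sec:C} the marginal means add up to $x$, so the inequality $\overline q_0^+(\bF)\ge x$ is joint mixability. For (iii), take $n=2$ in Section~\ref{sec:A}, and use $F$, $F$ and the reflection of $G$. These laws are jointly mixable for a feasible triple and are not for a blocked one. In all three cases the proof of Theorem~\ref{th:main} applies.
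\end{proof}

Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither these properties nor their negations have certificates that can be checked in polynomial time. For portfolios, (iii) shows that one short position is enough to rule out a formula for assets with decreasing densities. Changing the signs of the losses in (B) and (C) gives the corresponding statements for best-case quantiles.

\section{Specific models}\label{sec:4}

In this section we prove Proposition~\ref{prop:embed}. The letter $C$ denotes constants that depend only on $n$.

Our couplings are built from segments. For an affine map $t\mapsto\mathbf x(t)\in\R^n$, the \emph{segment} $\mathbf x(t)$ with \emph{weight} $w\ge0$ is the image of the measure $w(t)\dd t$. Its $i$th marginal has density $w(t)/|x_i'|$ at $x_i(t)$. The \emph{total marginal} of a measure on $\R^n$ is the sum of its marginals. Averaging the measure over all permutations of the coordinates makes every marginal proportional to the total marginal, and does not change the law of the sum.

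We first smooth a test triple and turn a blocking set into a subadditive function.

\begin{lemma}\label{lem:dual}
Let $m\ge2$ and $k\ge3$ be integers depending only on $n$, and let $c=1/(8k)$. Given a test triple of resolution $\delta$, let $\Gamma$ be the set of finite sums of elements of $1+cA$, including $0$. There are explicit piecewise polynomial $C^2$ probability densities $f_0,\dots,f_m$, supported in $[0,k+13/8]$, with the following properties.
\begin{enumerate}[(i)]
\item Their derivatives of order at most two are bounded by $C\delta^{-6}$. The mean of $f_0$ is the sum of the other means.
\item If the triple is feasible, then $f_0$ is the density of a sum of variables with densities $f_1,\dots,f_m$.
\item If the triple is blocked, there is an increasing, subadditive, $2$-Lipschitz function $\varphi$ on $[0,\infty)$, constant on $[k+2,\infty)$, such that
\begin{gather}
\varphi(u)=u+\dist(u,\Gamma)\ \text{ on }[0,k-\tfrac12],\qquad u\le\varphi(u)\le u+1\ \text{ on }[0,k+2],\label{eq:phi}\\
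\sum_{i=1}^m\int\varphi f_i-\int\varphi f_0\le-\Delta,\qquad\text{where }\Delta=c\delta^2/2.\label{eq:gap}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_i\sim\mu_i$ and put
$$
\xi_1=1+cY_1,\qquad \xi_2=k+\tfrac12+cY_2,\qquad \xi_0=k+\tfrac32+cY_3,\qquad \xi_i=0\quad(3\le i\le m).
$$
Let $\eta$ be an independent $\mathrm{Beta}(4,4)$ variable multiplied by $c\delta^2/(4m)$. Let $f_i$ be the density of $\xi_i+\eta$ for $i\ge1$, and let $f_0$ be that of $\xi_0+m\eta$. Then (i) and (ii) hold.

For (iii), note that a sum of $j\le k+2$ elements of $1+cA$ lies in $[j,j+1/4]$. So $\dist(u,\Gamma)<1$ on $[0,k+2]$, and $\dist(\xi_0,\Gamma)\ge1/4$. Let $E$ be a blocking set, let $E'=k+\frac12+cE$, and define
$$
\zeta(u)=\min\big\{\dist(u,\Gamma),\ \dist(u,E'+\Gamma),\ c\delta+(k+\tfrac12-u)_+\big\}.
$$
This function is $1$-Lipschitz and equals $\dist(u,\Gamma)$ on $[0,k-\frac12]$. Moreover, $\zeta(v+\gamma)\le\zeta(v)$ for $\gamma\in\Gamma$, and so $\zeta(u+v)\le\dist(u,\Gamma)+\zeta(v)$. If $0\le u\le v$ and $u+v\le k+2$, then $u\le k-\frac12$, and we obtain $\zeta(u+v)\le\zeta(u)+\zeta(v)$.

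Put $\varphi(u)=u+\zeta(u)$ on $[0,k+2]$, and keep $\varphi$ constant afterwards. It is increasing and $2$-Lipschitz, and it satisfies \eqref{eq:phi}. It is subadditive: if $u+v>k+2$, decrease $u$ and $v$ until their sum is $k+2$, and use monotonicity.

We have $\zeta(\xi_1)=0$ and $\zeta(\xi_2)\le c\delta\,\mathbf 1_{\{Y_2\notin E\}}$. Also, $\zeta(\xi_0)=c\delta$ whenever $\dist(Y_3,E+A)\ge\delta$. The means cancel, so $\sum_{i\ge1}\E\varphi(\xi_i)-\E\varphi(\xi_0)\le-c\delta^2$. Adding the noise raises the left side by at most $2m\cdot c\delta^2/(4m)$, which gives \eqref{eq:gap}.
\end{proof}

In Sections~\ref{sec:A} and~\ref{sec:B} we take $k=3$ and divide all variables by $5$. Accordingly, we replace $\varphi$ by $\varphi(5\,\cdot)/5$ and $\Delta$ by $\Delta/5$. The $f_i$ are then supported in $[0,1)$, and $\varphi$ is constant on $[1,\infty)$. We write $K=C\delta^{-6}\ge1$, with $C$ an integer, for a common bound on $|f_i'|$ and $|f_i''|$.

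\subsection{Decreasing densities and a concave $\Lambda$}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:embed} in model {\rm(A)}]
Take $m=n$, $\lambda=1/(4nK)$ and $\tau=\lambda\Delta/2$. Consider the segment
$$
\Big(u,\frac{\tau u}{n-1},\dots,\frac{\tau u}{n-1}\Big),\qquad 0\le u\le1,
$$
with weight $1-u$. Add $\lambda(f_1+\dots+f_n)$ to its total marginal, and add $\lambda f_0$ to the density of its coordinate sum. For $y\ge0$ this gives
\begin{align*}
g_1(y)&=(1-y)_++\frac{(n-1)^2}{\tau}\Big(1-\frac{(n-1)y}{\tau}\Big)_++\lambda\sum_{i=1}^nf_i(y),\\
g_0(y)&=\frac1{1+\tau}\Big(1-\frac y{1+\tau}\Big)_++\lambda f_0(y).
\end{align*}
Both functions are decreasing, since their first terms have slope at most $-1/4$ on $[0,1)$. Put $Z=1/2+\lambda\le1$, and let $F$ and $G$ have densities $g_1/(nZ)$ and $g_0/Z$. The mean of $G$ is $n$ times that of $F$. Define
$$
\varepsilon=\frac{1-G(1)}2\in\Big(0,\frac{\tau^2}2\Big],\qquad \Lambda(y)=G(y\wedge1)+\varepsilon .
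$$
The pair $(\bF,\Lambda)$ is admissible, and statements (ii) and (iii) are clear from the formulas.

If the triple is feasible, add $\lambda$ times the coupling of Lemma~\ref{lem:dual}(ii) to the segment, symmetrize, and divide by $Z$. This shows that $G\in\D_n(\bF)$. Since $G<\Lambda$ on $(-\infty,1]$, we get $\overline q^+_\Lambda(\bF)\ge\overline q_\Lambda^-(\bF)\ge1$.

If the triple is blocked, then $\sum_i\varphi(x_i)-\varphi(\sum_ix_i)\le2\tau$ on the segment, which has mass $1/2$. By \eqref{eq:gap}, $\int\varphi g_1-\int\varphi g_0\le\tau-\lambda\Delta=-\tau$. By subadditivity, every $H\in\D_n(\bF)$ therefore satisfies
$$
\int\varphi\dd H\le n\int\varphi\dd F\le\int\varphi\dd G-\tau .
$$
If $H\le\Lambda$ on $(-\infty,1)$, we would also have $\int\varphi\dd G-\int\varphi\dd H=\int_0^1\varphi'\,(H-G)\le2\varepsilon<\tau$. Hence $\overline q^-_\Lambda(\bF)\le\overline q_\Lambda^+(\bF)<1$ by Lemma~\ref{lem:basic}(i).
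\end{proof}

\subsection{Concave densities}\label{sec:B}

We start from a joint mix on the triangle $\{\mathbf x\ge0:x_1+x_2+x_3=1\}$ and attach two segments that leave it through two of its corners. By the \emph{kink} of a function at a point, we mean the jump of its derivative there.

\begin{proof}[Proof of Proposition~\ref{prop:embed} in model {\rm(B)}]
Take $m=2$ and
$$
\lambda=\frac1{4K},\quad\tau=\frac{\lambda\Delta}{13},\quad\kappa=\frac{\tau^2}4,\quad\sigma=\kappa\tau,\quad\beta=\frac{\sigma^3}{150},\quad s=\frac{\beta\kappa}{512}.
$$
Let $b(t)=\min(3t,1-t)+t(1-t)$ on $[0,1]$, and $b=0$ elsewhere. Take the segments $(1-t,t/4,3t/4)$ and $(3t/4,t/4,1-t)$, each with weight $b$. Their sum has marginal densities $p,r,p$, where
$$
p(y)=b(1-y)+\tfrac43b\big(\tfrac43y\big),\qquad r(y)=8b(4y).
$$
Inside their supports, $p$ and $r$ have second derivative at most $-2$ and only negative kinks. The one point to check is $3/4$, where the kink of $p$ is $-4+32/9$. Their kinks at $0$ and $1$ are at most $128$.

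Let $\omega(u)=2-u-u^2+\min(1-\tau,1-u)$ for $u\in[0,1]$. Define the continuous weight
$$
w(t)=\omega(-t/s)\ \text{ on }[-s,0],\qquad w(t)=\omega(0)(1-5t)_+^2\ \text{ on }[0,\infty),
$$
and $w=0$ to the left of $-s$. Then $0\le w\le3$. Away from its kinks, $w''=-2/s^2$ on $(-s,0)$ and $w''\le150$ on $(0,\infty)$. Its kinks are $4/s$ at $-s$, $-1/s$ at $-\tau s$, and at most $-1/s$ at $0$. Add the segments
$$
(1-(1+\sigma)t,\ t,\ \sigma t)\ \text{ with weight }\beta w,\qquad (t,\ \tau t,\ 1-(1+\tau)t)\ \text{ with weight }\beta\kappa w .
$$
Finally, let $\eta_i$ have density $f_i$, and add to the three marginals the laws of $-s\eta_1$, $-s\eta_2$ and $1+s\eta_0$, each with mass $\beta\kappa\lambda s$. We obtain
\begin{align*}
g_1(y)&=p(y)+\frac{\beta}{1+\sigma}\,w\Big(\frac{1-y}{1+\sigma}\Big)+\beta\kappa\Big[w(y)+\lambda f_1\Big(-\frac ys\Big)\Big],\\
g_2(y)&=r(y)+\beta\Big[w(y)+\frac\kappa\tau\,w\Big(\frac y\tau\Big)+\kappa\lambda f_2\Big(-\frac ys\Big)\Big],\\
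g_3(y)&=p(y)+\frac\beta\sigma\,w\Big(\frac y\sigma\Big)+\beta\kappa\Big[\frac1{1+\tau}\,w\Big(\frac{1-y}{1+\tau}\Big)+\lambda f_0\Big(\frac{y-1}s\Big)\Big].
\end{align*}
These functions have the same integral. Let $F_i$ have density proportional to $g_i$. The means add up to $1$, and statements (ii) and (iii) are clear.

We check that each $g_i$ is concave on its support. In $(0,1)$, the terms involving $w$ have no kinks, and they add at most $300\beta/\sigma^3=2$ to the second derivative. At $0$ for all three functions, and at $1$ for $g_1$ and $g_3$, they add a kink of at most $-\beta\kappa/(4s)=-128$. Outside $[0,1]$, the bound $\lambda|f_i''|\le1/4$ shows that the second derivative of each bracket is nonpositive. The only positive kink of a term in the interior of these outer ranges is that of $(\kappa/\tau)w(y/\tau)$ at $-\tau s$. It equals $4\kappa/(\tau^2s)=1/s$, and the kink of $w$ at the same point cancels it.

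If the triple is feasible, we may take $\eta_0=\eta_1+\eta_2$. All pieces then lie in the plane $x_1+x_2+x_3=1$, so $\bF$ is jointly mixable.

If the triple is blocked, put $\Phi(y)=\varphi((-y)_+/s)-\varphi((y-1)_+/s)$. Let $x_1+x_2+x_3=1$ with all $x_i\ge-s$. At most one coordinate exceeds $1$, and its excess is at most the sum of the negative parts of the others. Hence $\sum_i\Phi(x_i)\ge0$. This sum vanishes on the first two segments, and on the other two for $t\ge0$. For $t<0$ it is at most $2\sigma$ on the third segment and at most $2\tau$ on the fourth. By \eqref{eq:gap},
$$
\sum_{i=1}^3\int\Phi g_i\le6\beta s\sigma+6\beta\kappa s\tau-\beta\kappa\lambda s\Delta=\beta\kappa s(12\tau-\lambda\Delta)<0 .
$$
So $\bF$ is not jointly mixable, and $\overline q_0^+(\bF)<1$.
\end{proof}

\subsection{Identical log-concave densities}\label{sec:C}

In the first two constructions, the dual inequality was only nearly tight on the segments. A single log-concave density leaves less room, because its tails decay at least exponentially and the embedded triple must be correspondingly small. We therefore make the inequality exactly tight everywhere except far out in the tails. This is possible because, by \eqref{eq:phi}, $\varphi$ has slopes $2$ and $0$ in a pattern that does not depend on the blocking set.

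\begin{proof}[Proof of Proposition~\ref{prop:embed} in model {\rm(C)}]
Take $m=n-1$. Let $S_{y,z}$ be the $\mathrm{Beta}(4,4)$ cdf rescaled to $[y,z]$. It is a piecewise polynomial $C^3$ step from $0$ to $1$.

\medskip\noindent\emph{Step 1: ingredients depending only on $n$.}
Define $h$ on $[0,\infty)$ by
\begin{align*}
h(l)&=l+(m-1)\,l\,S_{1/2,3/4}(l),&&0\le l\le1,\\
h(1+u)&=m+u+(m-1)\big(1-S_{1/4,1/2}(u)\big)\int_0^u\big(1-S_{u_0,2u_0}(v)\big)\dd v,&&u\ge0,
\end{align*}
where the rational number $u_0\in(0,1/(8m)]$ is so small that $h'>0$. Then $h$ is $C^3$, and it has the following properties:
\begin{itemize}
\item $l\le h(l)\le ml$, and $h(l)=l$ on $[0,1/2]$;
\item for $l>0$, we have $h(l)=ml$ exactly when $l\in[3/4,1+u_0]$;
\item $h(l)>l+m-1$ on $(1,3/2)$, and $h(l)=l+m-1$ on $[3/2,\infty)$.
\end{itemize}
Put $a=1+(m^2-1)(S_{1/2,5/8}-S_{5/4,11/8})$.

Take $L>\sup|h''|/h'^2$. Let $\psi$ be an even $C^2$ function with $\psi''>0$ and $\psi'$ bounded, which equals $\cosh(Ly)$ for $|y|\le m+1$. Then $(\psi\circ h)''>0$. Since $\psi$ tends to infinity and has bounded slope, there is an integer $k\ge4$ with $4\psi(m+k-3)>\psi(m+1)+3\psi(m+k+3)$. Approximate $e^{-\psi}$ in $C^2$ by an even polynomial $g$ with rational coefficients. For a close enough approximation, $g>0$ and $(\log g)''<0$ on $[0,m+k+3]$, $(\log g\circ h)''<0$ on $[0,k+3]$, and
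$$
g(m+k-3)^4<g(m+1)\,g(m+k+3)^3 .
$$
In particular, $g$ is strictly decreasing on $[0,m+k+3]$. We can therefore fix rational $\theta_1,\theta_2\in(0,1)$ with
\begin{equation}\label{eq:theta}
\theta_1^3>\frac{g(h(1+u_0))}{g(h(1+u_0/2))},\qquad \theta_2^3>\frac{g(m+k-3)}{g(m+1)},\qquad \theta_2<\frac{g(m+k+3)}{g(m+k-3)} .
\end{equation}
We apply Lemma~\ref{lem:dual} with these $m$ and $k$, without rescaling.

\medskip\noindent\emph{Step 2: a reference function.}
Let $N=C_0\lceil\log_2(1/\delta)\rceil$, where $C_0$ is a large integer depending only on $n$ and chosen last. For fixed $C$ and $\theta<1$, the quantity $(N/\delta)^C\theta^N$ tends to $0$ as $C_0\to\infty$, uniformly in $\delta$. On $I=[-k-3,m+k+2]$ define
$$
p(r)=g(r)^N\quad(r\ge0),\qquad p(-l)=a(l)\,g(h(l))^N\quad(l\ge0).
$$
Then $p$ is $C^3$ and is even on $[-1/2,1/2]$. Moreover, $|p^{(j)}|\le CN^jp$ for $j\le3$, and $(\log p)''\le-1$ for large $C_0$.

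Call a $C^2$ function on $I$ \emph{negligible} if it and its first two derivatives are bounded by $(N/\delta)^C\theta^Np$, for some $\theta<1$ depending only on $n$. If $e$ is negligible, the second derivative of $\log(1+e/p)$ is uniformly small for large $C_0$. So $p+e$ is log-concave. We will use the following test repeatedly: a function is negligible if these derivatives are bounded at each point by $(N/\delta)^Cg(z)^N$, where $z$ exceeds the argument of $g$ in the definition of $p$ by at least $1/C$.

\medskip\noindent\emph{Step 3: the central pieces.}
Let $\chi(y)=1-S_{1/4,1/2}(|y|)$ and $S=S_{m+1/8,m+1/4}$. For $r\ge0$ and $0\le l\le k+3$, put
$$
M(r)=(1-\chi(r))\,p(r)-S(r)\,p(m-1-r),\qquad W(l)=(1-\chi(l))\big(p(-l)-m^2M(ml)\big).
$$
The first formula gives $M=0$ on $[m+\frac12,m+k+2]$, and we set $M=0$ beyond that. Both functions are $C^3$.

We have $0\le M\le p$. Indeed, if $S(r)>0$, then $l=r-m+1>9/8$ and $h(l)\ge r$. If in addition $a(l)>1$, then $l<11/8$ and $h(l)\ge r+1/C$. In either case $p(-l)\le p(r)$ for large $C_0$.

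We also have $0\le W(l)\le p(-l)$. On $[1/4,5/8]$ this follows from $ml\ge h(l)+1/C$, on $[5/8,5/4]$ from $a=m^2$, and beyond $5/4$ from $M(ml)=0$. Furthermore, $W=0$ on $[3/4,1+u_0]$. The first three derivatives of $M(r)$ and $W(l)$ are bounded by $CN^3p(r)$ and $CN^3p(-l)$, respectively.

We use three measures on the hyperplane $x_1+\dots+x_n=0$:
\begin{enumerate}[(a)]
\item a measure on $[-1/2,1/2]^n$ with total marginal $\chi p$, which exists because symmetric unimodal densities are $n$-completely mixable for every $n\ge2$ \citep{RU02};
\item the segment $(r,-r/m,\dots,-r/m)$, $0\le r\le m+\frac12$, with weight $M(r)$;
\item the segment $(-l,l/m,\dots,l/m)$, $0\le l\le1$, with weight $W(l)$.
\end{enumerate}

\medskip\noindent\emph{Step 4: the tail pieces.}
Let $0=v_0<v_2<\dots<v_J$ be the points of $\Gamma$ in $[0,k-7/4]$. For odd $j$, let $v_j$ be the midpoint of $v_{j-1}$ and $v_{j+1}$. Consecutive $v_j$ are at least $c\delta/2$ apart. Also $v_{J-1}\ge k-3$, $J\le C/\delta$ and $J\le2(|A|+1)^k$.

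For $1\le j\le J$, let $S_j$ be the step $S_{y,z}$ on the middle third $[y,z]$ of $[v_{j-1},v_j]$. Put $S_0=1$, $S_{J+1}=0$ and $\chi_j=S_j-S_{j+1}$. The $\chi_j$ form a partition of unity, and their first three derivatives are bounded by $C\delta^{-3}$. Define
$$
e_j(u)=(-1)^j\varepsilon_j(u-v_j),\qquad\text{where }\varepsilon_j=\theta_1^N\text{ for }j<J,\quad\varepsilon_J=\theta_2^N .
$$
Let $T(u)=\big(1-(8u-8k-14)_+^4\big)_+^4$. This function is $C^3$ and log-concave. It equals $1$ for $u\le k+7/4$ and vanishes for $u\ge k+15/8$. We add the following pieces:
\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item for $j=0,\dots,J$, the segment
$$
\Big(-1-u,\ -1-\frac{e_j(u)}{n-2},\ \dots,\ -1-\frac{e_j(u)}{n-2},\ m+u+e_j(u)\Big),\qquad0\le u\le k+2,
$$
with $n-2$ middle coordinates and weight $\chi_j(u)W(1+u)T(u)$, which also lies in the hyperplane;
\item the function $\lambda\big(\sum_{i=1}^mf_i(-1-y)+f_0(y-m)\big)$, where $\lambda=g(m+k+3)^N$.
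\end{enumerate}
Let $f$ be the sum of the function in (e) and the total marginals of (a)--(d). Let $F$ have density proportional to $f$. It is supported in $I$ and has mean zero.

\medskip\noindent\emph{Step 5: $f$ is log-concave.}
By the test in Step~2, the function in (e) is negligible, and so is the contribution of the positive coordinates in (c).

The middle coordinates in (d) lie within $C\varepsilon_j$ of $-1$. There, $p$ is at least $g(h(1+u_0/2))^N$ and at least $g(m+1)^N$. Their densities are $C^2$, since the weights are $C^3$ and vanish near both ends of the segments. For $j<J$ the weight is supported in $u\ge u_0$, and for $j=J$ in $u\ge k-3$. So these densities and their first two derivatives are bounded by
$$
(N/\delta)^C\,\theta_1^{-3N}g(h(1+u_0))^N\quad(j<J),\qquad (N/\delta)^C\,\theta_2^{-3N}g(m+k-3)^N\quad(j=J).
$$
By \eqref{eq:theta}, their sum is negligible.

Let $\tilde f$ be the function on $I$ obtained from $f$ by omitting the factor $T$ in the first and last coordinates of (d). The first coordinates then contribute $W(1+u)$ at $-1-u$. The last coordinates contribute $W(1+u)$ at $m+u$, up to an error caused by the maps $u\mapsto u+e_j(u)$. These affine maps are within $C\varepsilon_j$ of the identity, and $p$ changes by a bounded factor over such distances. By the mean value theorem, the error and its first two derivatives are at most $(N/\delta)^C(\theta_1^N+\theta_2^N)\,p(-1-u)$. Since $p(-1-u)\le m^2p(m+u)$, the error is negligible.

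Up to negligible terms, we thus have
$$
\tilde f(-l)=\chi(l)p(-l)+m^2M(ml)+W(l)=p(-l)+m^2\chi(l)M(ml).
$$
The last term is supported in $1/(4m)\le l\le1/2$, where $ml\ge h(l)+1/C$. So it is negligible. Similarly, for $r\ge0$ and $l=r-m+1$, up to negligible terms,
$$
\tilde f(r)=p(r)+\big[W(l)\mathbf 1_{\{l\ge1\}}-S(r)p(-l)\big].
$$
The bracket vanishes for $l\le1+u_0$. For $l\ge1+u_0$ it equals $(1-S(r))p(-l)-m^2M(ml)$. The first term vanishes unless $l\le5/4$, in which case $h(l)\ge r+1/C$. In the second term $ml\ge r+1/C$. So the bracket is negligible too, and $\tilde f$ is log-concave by Step~2.

Where $T\ne1$, only the segment $j=J$ contributes to the two tails. Hence $f$ is the product of $\tilde f$ and two affine reparametrizations of $T$, and it is log-concave.

\medskip\noindent\emph{Step 6: feasible and blocked triples.}
If the triple is feasible, take $\eta_i$ with densities $f_i$ and $\eta_0=\eta_1+\dots+\eta_m$. The function in (e) is the total marginal of $\lambda$ times the law of $(-1-\eta_1,\dots,-1-\eta_m,m+\eta_0)$. This vector lies in the hyperplane. Symmetrizing shows that $F$ is $n$-completely mixable, so $\overline q_0^+(\bF)=0$.

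If the triple is blocked, put $\Phi(y)=\varphi((-1-y)_+)-\varphi((y-m)_+)$. We claim that
\begin{equation}\label{eq:Phi}
\sum_{i=1}^n\Phi(x_i)\ge0\qquad\text{for all }\mathbf x\in I^n\text{ with }x_1+\dots+x_n=0 .
\end{equation}
Write $u_i=(x_i-m)_+$ and $w_i=(-1-x_i)_+$, and let $j$ be the number of positive $u_i$. The case $j=0$ is trivial. Otherwise $\sum_iu_i+(j-1)n\le\sum_iw_i$. For $j=1$, the claim follows from the monotonicity and subadditivity of $\varphi$. For $j\ge2$, \eqref{eq:phi} gives
$$
\sum_i\varphi(u_i)\le\sum_iu_i+j\le\sum_iw_i\le\sum_i\varphi(w_i).
$$

Equality holds in \eqref{eq:Phi} on (a) and (c), where all coordinates lie in $[-1,m]$. It holds on (b) because $\varphi(u)=2u$ on $[0,1/2]$. It also holds on the segments (d) with $j<J$. There $u$ and $u+e_j(u)$ lie in the same interval $[v_i,v_{i+1}]$, and we distinguish two cases. If $i$ is even, then $\varphi$ has slope $2$ on this interval and $e_j(u)\ge0$; the middle coordinates contribute $2e_j(u)=\varphi(u+e_j(u))-\varphi(u)$. If $i$ is odd, then $\varphi$ is constant on the interval and $e_j(u)\le0$; the middle coordinates contribute $0$.

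On the segment $j=J$, the left side of \eqref{eq:Phi} is at most $C\theta_2^N$, and the mass is at most $Cg(m+k-3)^N$. By \eqref{eq:gap},
$$
\int\Phi f\le C\big(\theta_2\,g(m+k-3)\big)^N-\tfrac12c\delta^2\,g(m+k+3)^N .
$$
By the last inequality in \eqref{eq:theta}, this is negative for large $C_0$. In view of \eqref{eq:Phi}, $F$ is not $n$-completely mixable, so $\overline q_0^+(\bF)<0$. This proves (i).

Finally, $f$ is a sum of polynomially many polynomial pieces of degree $O(N)$. They are obtained from fixed rational polynomials and from the $f_i$ by $N$th powers, products and affine substitutions with coefficients of polynomial size. The measure in (a) need not be computed. This gives (ii). For Example~\ref{ex:parity}, the points $v_0,v_2,\dots,v_J$ are $j+ict$ with $0\le i\le j\le k-2$. Their number and order are fixed, and they are affine in $t$. This gives (iii).
\end{proof}

\section{Conclusion}\label{sec:5}

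The formulas for robust quantiles and $\Lambda$-quantiles under monotone densities do not extend to concave densities, to identically distributed log-concave risks, or to concave increasing $\Lambda$ functions. In each case no finite formula exists, and the exact problem is PSPACE-hard for a fixed number of risks. The boundary is narrow. For decreasing densities a convex $\Lambda$ has an explicit solution while a concave one does not, and complete mixability is automatic for a concave density but PSPACE-hard for a log-concave one.

These results concern exact values over whole shape classes, and the margins in our hard instances are exponentially small. They do not rule out numerical approximation, or formulas for particular parametric families. They also leave open what happens at a fixed level $\alpha>0$ when the entire marginal density, rather than its $\alpha$-tail, is required to be log-concave.

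\begin{thebibliography}{99}

\bibitem[Altschuler and Boix-Adser\`a(2021)]{AB21} Altschuler, J. M. and Boix-Adser\`a, E. (2021). Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 42, 100669.

\bibitem[Basu et al.(2006)]{BPR06} Basu, S., Pollack, R. and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer.

\bibitem[Bellini and Peri(2022)]{BP22} Bellini, F. and Peri, I. (2022). An axiomatization of $\Lambda$-quantiles. \emph{SIAM Journal on Financial Mathematics}, 13, SC26--SC38.

\bibitem[Bernard et al.(2014)]{BJW14} Bernard, C., Jiang, X. and Wang, R. (2014). Risk aggregation with dependence uncertainty. \emph{Insurance: Mathematics and Economics}, 54, 93--108.

\bibitem[Blanchet et al.(2020)]{BLLW20} Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2020). Convolution bounds on quantile aggregation. arXiv:2007.09320.

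\bibitem[Chaudhary and Khandelwal(2026)]{CK26} Chaudhary, P. and Khandelwal, K. (2026). Sums of two dependent uniform random variables: a characterization by joint tail bounds. arXiv:2610.24197.

\bibitem[Coffman and Yannakakis(1984)]{CY84} Coffman, E. G. and Yannakakis, M. (1984). Permuting elements within columns of a matrix in order to minimize maximum row sum. \emph{Mathematics of Operations Research}, 9, 384--390.

\bibitem[Embrechts and Puccetti(2006)]{EP06} Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. \emph{Finance and Stochastics}, 10, 341--352.

\bibitem[Fearnley and Jurdzi\'nski(2015)]{FJ15} Fearnley, J. and Jurdzi\'nski, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation}, 243, 26--36.

\bibitem[Frittelli et al.(2014)]{FMP14} Frittelli, M., Maggis, M. and Peri, I. (2014). Risk measures on $\mathcal P(\R)$ and value at risk with probability/loss function. \emph{Mathematical Finance}, 24, 442--463.

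\bibitem[Gomory and Johnson(1972)]{GJ72} Gomory, R. E. and Johnson, E. L. (1972). Some continuous functions related to corner polyhedra. \emph{Mathematical Programming}, 3, 23--85.

\bibitem[Han and Liu(2024)]{HL24} Han, X. and Liu, P. (2024). Robust $\Lambda$-quantiles and extremal distributions. arXiv:2406.13539.

\bibitem[Haus(2015)]{H15} Haus, U.-U. (2015). Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. \emph{Operations Research Letters}, 43, 74--79.

\bibitem[Jakobsons et al.(2016)]{JHW16} Jakobsons, E., Han, X. and Wang, R. (2016). General convex order on risk aggregation. \emph{Scandinavian Actuarial Journal}, 2016(8), 713--740.

\bibitem[Liu and Wang(2021)]{LW21} Liu, F. and Wang, R. (2021). A theory for measures of tail risk. \emph{Mathematics of Operations Research}, 46, 1109--1128.

\bibitem[Makarov(1981)]{M81} Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and its Applications}, 26, 803--806.

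\bibitem[Mao et al.(2019)]{MWW19} Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. \emph{Journal of Applied Probability}, 56, 918--936.

\bibitem[Puccetti et al.(2012)]{PWW12} Puccetti, G., Wang, B. and Wang, R. (2012). Advances in complete mixability. \emph{Journal of Applied Probability}, 49, 430--440.

\bibitem[R\"uschendorf(1982)]{R82} R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability}, 14, 623--632.

\bibitem[R\"uschendorf and Uckelmann(2002)]{RU02} R\"uschendorf, L. and Uckelmann, L. (2002). Variance minimization and random variables with constant sum. In \emph{Distributions with Given Marginals and Statistical Modelling}, 211--222. Kluwer.

\bibitem[Speissegger(1999)]{S99} Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508, 189--211.

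\bibitem[Wang and Wang(2011)]{WW11} Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis}, 102, 1344--1360.

\bibitem[Wang and Wang(2016)]{WW16} Wang, B. and Wang, R. (2016). Joint mixability. \emph{Mathematics of Operations Research}, 41, 808--826.

\bibitem[Wang(2015)]{W15} Wang, R. (2015). Current open questions in complete mixability. \emph{Probability Surveys}, 12, 13--32.

\end{thebibliography}
\end{document}
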